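# The Cost of Interpolation with Nonparametrically Learned Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with learned Fourier activation functions can fit noisy labels exactly. We determine what this costs for one hidden layer of width $p$, with $k$ Fourier modes per activation and $n$ examples in fixed dimension $d\ge3$. For targets of Sobolev smoothness $s$, and over a wide polynomial range of $k$ and $p$, the best interpolating choice of activations has risk of exact order
$$n^{-2s/(2s+d)}+p^{-2s/(d-1)}+\frac n{k^d}+\frac n{pk}.$$
The third term comes from a local Bernstein inequality that holds at every width and for coefficients of any size. For $s\le(d-1)/2$, plain gradient descent has risk of exact order
$$(k/n)^{2s/(d-1)}+(n/k^d)^{1/(d-1)}+\frac n{pk}.$$
Adding modes therefore regularizes. With the right $k$, plain gradient descent interpolates at the minimax rate, with sublinear width and no logarithmic loss. With the published choice $k=\lceil n^{1/7}\rceil$, it is consistent exactly when $d\ge8$.

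## 1 Introduction

Eisenach, Liu & Wang (2016) give each node of a network its own activation function, a clipped trigonometric polynomial of degree $k=\lceil n^{1/7}\rceil$ whose coefficients are trained. All of their experiments end with zero training error. Their stability bound, however, is the number of gradient steps divided by $n-1$, so it says nothing after the first epoch.

We ask what happens at the end of training. If learned activations fit noisy labels exactly, how large is the test error, and how should $k$ be chosen?

In classical series estimation, more modes mean less bias and more variance. Here the roles are reversed. Averaged over the direction of a node, the kernel induced by the Fourier coefficients behaves like $1/|x-x'|$ cut off at height $k$. Its peak absorbs the noise and acts as a ridge penalty of size $k/n$. If $k$ is too small, the peak is wider than the spacing of the data, and we show that no width or training method can compensate.

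Our contributions are:

- A width-free local Bernstein inequality, which rules out consistent interpolation when $k^d=O(n)$.
- Matching upper and lower bounds for the best interpolating procedure, at every smoothness. Gradient descent on two bands of modes attains them.
- Matching upper and lower bounds for plain gradient descent at finite width. At polynomially large width, the upper bound also holds when all weights are trained.

## 2 Related Works

In fixed dimension, minimum-norm interpolation with standard kernels is inconsistent (Rakhlin & Zhai, 2019; Buchholz, 2022). Haas et al. (2023) extend this to functions whose Sobolev norm is comparable to the minimal one; see also Karhadkar et al. (2026). Our obstruction $n/k^d$ needs no norm condition. The term $n/(pk)$ is the parameter-counting obstruction of Muthukumar et al. (2020) and Holzmüller (2021). Unlike ours, it disappears as the width grows.

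Interpolation can also be harmless (Bartlett et al., 2020), and local averaging with a singular kernel can be minimax optimal (Belkin et al., 2019). The closest work is that of Haas et al. (2023), who add a narrow spike to a smooth kernel and realize such kernels with infinitely wide networks. The view of a spike as a ridge penalty comes from this line of work. Their spikes have width below $n^{-2/d}$, so that all sample points are isolated, and their rate loses a factor $\log^2n$. Park et al. (2025) obtain benign overfitting in finite ReLU networks through a localized initialization.

Our assumptions on the data are stronger than those of the consistency theorem of Haas et al. In return, we reach the sharp exponent $1/d$ for the spike width, remove the logarithms, and determine the risk from both sides at finite width. For plain training nothing is added to the model, since the spike comes from learning the activations.

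The kernel $1/|x-x'|$ is the back-projection kernel of tomography (Natterer, 1986). Radon inversion is an established way to construct shallow networks (e.g. Ongie et al., 2020). Other borrowed techniques are credited where they are used.

## 3 Interpolating with Nonparametric Activation Functions

### 3.1 The Model

Fix $T>0$ and $L\ge T+2$, which includes the experimental choice $(L,T)=(4,1)$ of Eisenach et al. Put $\omega=\pi/L$.

**Definition 3.1** (Eisenach et al., Definition A.1). An $\mathrm{NPF}(L,T)$ activation of degree $k$ equals $\sum_{m=0}^k(a_m\cos m\omega t+a_m'\sin m\omega t)$ for $|t|\le L-T$, and is extended continuously by constants.

We study networks
$$f(x)=p^{-1/2}\sum_{j=1}^p v_j\,\sigma_j(w_j\cdot x+b_j)$$
with such activations $\sigma_j$, on the unit ball $\mathbb B\subset\mathbb R^d$, $d\ge3$. The $v_j$ are uniform signs and the $w_j$ are uniform unit vectors, all independent. The biases are fixed numbers with $|b_j|\le L-T-2$, so no input is clipped.

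The inputs $x_1,\dots,x_n$ are i.i.d. from a law $P$ whose density on $\mathbb B$ lies between two positive constants. The labels are $y_i=f^*(x_i)+e_i$, with independent standard Gaussian $e_i$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. The risk of a procedure is
$$\mathcal R(\hat f)=\sup_{\|f^*\|_{H^s(\mathbb R^d)}\le1}\mathbb E\min\{1,\|\hat f-f^*\|^2\}.$$
The truncation prevents very rare, ill-conditioned samples from dominating. A procedure is *interpolating* if it chooses the activations, by any rule, so that $\hat f(x_i)=y_i$ for all $i$ almost surely.

**Definition 3.2.** Fix $\varepsilon>0$. The sizes are *admissible* if $n$ is sufficiently large and
$$k\ge n^{1/d+\varepsilon},\qquad p\ge n^{\varepsilon}\max\{1,n/k\},\qquad k,p\le n^{1/\varepsilon}.$$

The constants $c,C$, those implicit in $\asymp$, and the threshold on $n$ depend only on $d,s,\varepsilon,L,T$ and the density bounds.

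### 3.2 Training

Eisenach et al. consider training the activations alone and training them together with the weights. We mainly study the first option.

**Algorithm 1** Training the activations to interpolation

*Input:* initial activations and multipliers $\mu_0,\dots,\mu_k\ge0$.

1. Run gradient descent on $\frac12\sum_i(f(x_i)-y_i)^2$ over the activation coefficients. Use a sufficiently small step, multiplied by $\mu_m$ for mode $m$.
2. Return the limit.

*Plain training* has $\mu_m=1$. As in Eisenach et al., each activation starts at the degree-$k$ Fourier partial sum of $\tanh$ on $[-L,L]$.

*Two-band training* starts at zero. Let $\Lambda=\min\{n^{1/(2s+d)},p^{1/(d-1)}\}$ and $m_1=\lceil2\Lambda/\omega\rceil$. The multipliers are
$$\mu_m=\mu:=\tfrac kn\Lambda^{\max\{2s,d-1\}}\ \text{ for } m\le m_1,\qquad \mu_m=1\ \text{ for } k/8\le m\le k,$$
and zero otherwise.

Almost surely, the functions $1$, $\cos(m\omega w_j\cdot x)$ and $\sin(m\omega w_j\cdot x)$, $m\ge1$, are linearly independent. They are analytic, so their evaluation matrix almost surely has maximal rank. Hence plain training interpolates whenever $n\le2pk+1$, and two-band training interpolates at admissible sizes.

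## 4 Risk Bounds

Let $\mathcal T_k$ be the space of real finite sums $\sum c_\xi e^{\mathrm i\xi\cdot x}$ with $|\xi|\in\{0,\omega,\dots,k\omega\}$. It contains all the networks above, for every width and every choice of unit directions.

**Theorem 4.1.** Let $n,k\ge1$.

(a) Every $f\in\mathcal T_k$ satisfies $\|\partial^\gamma f\|_{L^2(\frac12\mathbb B)}\le Ck^{|\gamma|}\|f\|$ for $|\gamma|\le d$.

(b) If $f^*=0$, then with probability at least $c$, every $f\in\mathcal T_k$ that interpolates the data has $\|f\|^2\ge c\min\{1,n/k^d\}$.

*Proof.* See Appendix A.1. We construct one compactly supported kernel that reproduces all of $\mathcal T_k$. □

Part (a) is false for general band-limited functions, which are dense in $C^d(\mathbb B)$. It holds here because the frequencies lie on $k+1$ spheres.

**Theorem 4.2.** For every $s>0$ and admissible sizes with $k\le n$,
$$\inf_{\hat f\text{ interpolating}}\mathcal R(\hat f)\asymp n^{-2s/(2s+d)}+p^{-2s/(d-1)}+\frac n{k^d}+\frac n{pk}.$$
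Two-band training attains this order.

**Theorem 4.3.** For $0<s\le(d-1)/2$ and admissible sizes, plain training satisfies
$$\mathcal R(\hat f)\asymp\min\Big\{1,\ \Big(\frac kn\Big)^{2s/(d-1)}+\Big(\frac n{k^d}\Big)^{1/(d-1)}+\frac n{pk}\Big\}.$$

*Proof.* Both theorems are proved in Appendices A.2–A.5. The main difficulty is that many pairs of sample points may be closer than $1/k$, so the Gram matrix need not be well conditioned. We bound it below by a random diagonal matrix. We then show that a network with small coefficients that vanishes on half of the sample is small in $L^2(P)$. These two facts control both bias and variance. □

**Theorem 4.4.** In the setting of Theorem 4.3, suppose $k\le n$ and $p\ge n^{52}$. From the same initialization, run gradient flow on the activation coefficients and all $v_j,w_j,b_j$ together. With probability $1-Cn^{-2}$ the flow converges to an interpolant. The upper bound of Theorem 4.3 holds for this procedure, with any output assigned on the exceptional event.

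*Proof.* See Appendix A.6. The additional tangent features are bounded, so they are negligible beside a spike of height $k$. The exponent $52$ is not optimized. □

## 5 Consequences for the Number of Modes

In this section $0<s\le(d-1)/2$ and training is plain.

**Corollary 5.1.** Let $k=\lceil n^\alpha\rceil$ and $p=\lceil n^\beta\rceil$, with $\alpha,\beta>0$ and $\alpha+\beta\ge1$. Then $\mathcal R(\hat f)\to0$ if and only if $1/d<\alpha<1$ and $\alpha+\beta>1$.

*Proof.* Use Theorem 4.1(b) if $\alpha\le1/d$, Lemma A.9 if $\alpha+\beta=1$, and Theorem 4.3 otherwise. □

**Corollary 5.2.** Among admissible sizes, plain training attains the minimax rate $n^{-2s/(2s+d)}$ if and only if
$$k\asymp n^{(2s+1)/(2s+d)}\quad\text{and}\quad p\ge c\,n^{1-1/(2s+d)}.$$

*Proof.* Compare each term of Theorem 4.3 with the minimax rate. □

The smallest such sizes are admissible for small $\varepsilon$, so sublinear width suffices.

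Now take $k=\lceil n^{1/7}\rceil$ and $\beta>6/7$. By Corollary 5.1, the risk tends to zero exactly when $d\ge8$. For $d\le7$, Theorem 4.1 excludes every other interpolating procedure too. For $d\ge8$, the width-independent noise term of plain training is $n^{-(d-7)/(7(d-1))}$, whereas the unavoidable one is $n^{-(d-7)/7}$.

## 6 Discussion and Conclusions

The price of fitting noise with learned Fourier activations is $n/\min\{k^d,pk\}$. Width stops reducing it at $p\asymp k^{d-1}$. Plain gradient descent can pay more, because the single number $k$ sets both the width of the spike and the strength of the implicit penalty. Two-band training separates these roles.

The results concern one hidden layer, squared loss, unit directions and unclipped inputs. They are asymptotic and do not explain the image classification experiments of Eisenach et al. We have not determined the risk of plain training for $s>(d-1)/2$, or within subpolynomial factors of the thresholds in Definition 3.2. Depth and activations tied across a convolution filter are natural next cases.

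## References

P. Bartlett, P. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 117, 2020.

M. Belkin, A. Rakhlin, and A. Tsybakov. Does data interpolation contradict statistical optimality? *AISTATS*, 2019.

Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya*, 7, 1973.

S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

C. Eisenach, H. Liu, and Z. Wang. Nonparametrically learning activation functions in deep neural nets. 2016.

M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

D. Holzmüller. On the universality of the double descent peak in ridgeless regression. *ICLR*, 2021.

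K. Karhadkar, A. Sietsema, D. Needell, and G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.

D. Krieg and M. Ullrich. Function values are enough for $L_2$-approximation. *Found. Comput. Math.*, 21, 2021.

V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory*, 99, 1999.

V. Muthukumar, K. Vodrahalli, V. Subramanian, and A. Sahai. Harmless interpolation of noisy data in regression. *IEEE J. Sel. Areas Inf. Theory*, 1, 2020.

F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.

F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5, 1993.

G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*, 2020.

J. Park, P. Bloebaum, and S. Kasiviswanathan. Benign overfitting of two-layer ReLU networks in fixed dimension through localized initialization. arXiv:2505.11621, 2025.

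A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.

J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

## A Proofs of the Risk Bounds

### A.1 The Local Bernstein Inequality

**Lemma A.1.** There is $\Phi\in L^2(\mathbb R^d)$, supported in $\frac12\mathbb B$, such that $\hat\Phi(\xi)=1$ for $|\xi|\in\{0,\omega,\dots,k\omega\}$ and $|\hat\Phi(\xi)|\le C(1+|\xi|/k)^{-d}$ for all $\xi$.

*Proof.* Let $N=2k+2d+2$, and let $U_0$ be the de la Vallée Poussin kernel. It is an even trigonometric polynomial of degree $O(N)$ with $\int_{-\pi}^\pi|U_0|\le3$, and $\int_{-\pi}^\pi U_0g=g(0)$ for trigonometric polynomials $g$ of degree at most $N$. Put $U(t)=U_0(t-\pi/2)+U_0(t+\pi/2)$. Define an even function $h_0$, vanishing outside $[-1,1]$, by
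$$h_0(\cos t)=\sin^{2d+1}(t)\,U(t),\qquad0\le t\le\pi.$$
For any polynomial $q$ of degree at most $2k$,
$$\int h_0q=\int_0^\pi\sin^{2d+2}(t)\,q(\cos t)\,U(t)\,dt=q(0).$$
By induction on $j\le d$, we have $h_0^{(j)}(\cos t)=\sin^{2d+1-2j}(t)\sum_{l\le j}c_{jl}(t)U^{(l)}(t)$, with trigonometric polynomials $c_{jl}$ independent of $k$. Thus $h_0\in C^d(\mathbb R)$. Bernstein's inequality in $L^1$ gives $\|h_0^{(j)}\|_{L^1}\le Ck^j$.

The map $u(t)=\sin(\omega t/2)/\sin(\omega/4)$ is a diffeomorphism from $[-\frac12,\frac12]$ to $[-1,1]$. Moreover, $\cos m\omega t$ is a polynomial of degree $2m$ in $u(t)$. Let $h=(h_0\circ u)u'$ on this interval and $h=0$ elsewhere. Then $h$ is even, $\hat h(m\omega)=1$ for $0\le m\le k$, and $|\hat h(r)|\le C(1+|r|/k)^{-d}$.

Set $\hat\Phi(\xi)=\hat h(|\xi|)=\int h(t)\cos(t\sqrt{\xi\cdot\xi})\,dt$. This function is entire on $\mathbb C^d$. It is bounded by $Ce^{|\operatorname{Im}\xi|/2}$, because $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$. The Paley–Wiener theorem gives the support. □

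*Proof of Theorem 4.1.* For $f\in\mathcal T_k$, the function $F=\Phi*(f1_{\mathbb B})$ equals $f$ on $\frac12\mathbb B$. Plancherel gives $\|\partial^\gamma F\|_{L^2(\mathbb R^d)}\le Ck^{|\gamma|}\|f\|$, which proves (a). Apply Sobolev's inequality to $F$ on each cube $Q$ of a grid of side $1/k$ and sum:
$$\sum_Q\sup_{Q\cap\frac12\mathbb B}f^2\le Ck^d\|f\|^2.\tag{1}$$

For (b), let $m=\min\{n,k^d\}$. Let $Y$ count the cubes containing some $x_i\in\frac12\mathbb B$ with $i\le m$ and $|y_i|\ge1$. The probabilities $\pi_Q$ that a given example qualifies for $Q$ satisfy $\pi_Q\le C/m$ and $\sum_Q\pi_Q\ge c$. Hence $\mathbb EY\ge\sum_Q(1-e^{-m\pi_Q})\ge cm$. Since $Y\le m$, we have $Y\ge cm/2$ with probability at least $c/2$. For any interpolant, the left side of (1) is at least $Y$. □

### A.2 The Gram Matrix

Sizes are now admissible unless stated otherwise. Put $\tau=k/n$. For a set $A$ of modes, define
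$$\phi_A(x)=p^{-1/2}\big(v_j\cos m\omega z_j,\ v_j\sin m\omega z_j\big)_{j\le p,\,m\in A},\qquad z_j=w_j\cdot x+b_j.$$
Then
$$\phi_A(x)\cdot\phi_A(x')=\frac1p\sum_j\sum_{m\in A}\cos\big(m\omega\,w_j\cdot(x-x')\big).\tag{2}$$

We treat all training methods together. Fix $0<\delta\le\varepsilon/4$ and put $m_0=kn^{-\delta}$. Consider a feature map $\phi=(\phi_A,\phi')$ such that:

- $A\subset\{0,\dots,k\}$ contains all integers in $[k/8,k]$;
- $\phi'$ depends only on the initialization, has at most $n^C$ coordinates, and satisfies $|\phi'(x)|^2\le m_0$.

Let $G=(\phi(x_i)\cdot\phi(x_l))_{i,l}$, and set
$$\rho=n^{2\delta}/k,\qquad R_0=n^{2\delta}\max\{1,n/k\},\qquad W_i=\prod_{l\ne i}\max\{1,(k|x_i-x_l|)^{-2}\}.$$
Note that $p/R_0\ge n^{\varepsilon/2}$. Since $d\ge3$, we have $\mathbb E[W_i\mid x_i]\le(1+Ck^{-d})^{n-1}$. Also $\Pr(W_i>1)\le Cn/k^d$. Therefore
$$\mathbb E[W_i\mid x_i]\le2,\qquad\mathbb E\,W_i1_{W_i>1}\le Cn/k^d.\tag{3}$$

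A *cluster* is a connected component of the graph joining sample points at distance at most $\rho$. A quantity is *negligible* if it is $O(n^{-N})$ for every $N$.

**Lemma A.2.** There is a constant $M$ such that, with probability $1-Cn^{-3}$:

- every cluster has at most $M$ points;
- $W_i\le n^{4M}$ for every $i$;
- every slab $\{x:|w\cdot x-t|\le\rho\}$ with $|w|=1$ contains at most $CR_0$ sample points.

*Proof.* A larger cluster puts $M$ points within distance $M\rho$ of another point. This has probability at most $n(Cn(M\rho)^d)^M$, and $n\rho^d\le n^{-d\varepsilon/2}$. Take $M\ge8/(d\varepsilon)$.

With probability $1-Cn^{-4}$ all distances exceed $n^{-2}$, which then bounds $W_i$.

Within $\mathbb B$, each slab is contained in one of polynomially many slabs of half-width $3\rho$. Each of these has probability at most $C\rho$. Chernoff's inequality and a union bound give the last claim. □

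Fix an even smooth $\chi:\mathbb R\to[0,1]$, supported in $\frac18\le|t|\le1$ and equal to one on $\frac14\le|t|\le\frac12$. For $\lambda\ge1$ put $D_\lambda(t)=\sum_{m\in\mathbb Z}\chi(m/\lambda)e^{\mathrm im\omega t}$. This is a positive semidefinite function.

**Lemma A.3.** For $|t|\le2$, $u\in2\mathbb B$ and every $N$,
$$|D_\lambda(t)|\le C_N\lambda(1+\lambda|t|)^{-N},\qquad|\mathbb E_wD_\lambda(w\cdot u)|\le C_N\lambda(1+\lambda|u|)^{-N},$$
$$\mathbb E_wD_\lambda(w\cdot u)=c_d\int\chi(|\xi|/\lambda)|\xi|^{1-d}e^{\mathrm i\omega\xi\cdot u}\,d\xi+O(\lambda^{-N}).$$

*Proof.* Since $|\omega t|<\pi$, Poisson summation gives $D_\lambda(t)=\int\chi(r/\lambda)e^{\mathrm ir\omega t}dr+O(\lambda^{-N})$. Averaging over $w$ gives the last formula in polar coordinates. The two integrals equal $\lambda$ times fixed Schwartz functions of $\lambda t$ and $\lambda u$, respectively. □

**Lemma A.4.** With probability $1-Cn^{-3}$, we have $G\succeq ck\operatorname{diag}(1/W_i)$.

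*Proof.* Fix a sample satisfying Lemma A.2. For $\alpha\in\mathbb R^n$ and each cluster $a$, define
$$Q_a(\xi)=\sum_{i\in a}\alpha_ie^{\mathrm i\omega\xi\cdot x_i},\qquad S_a=\sup_{|\xi|\le k}|Q_a(\xi)|^2,\qquad S=\sum_aS_a.$$

*Step 1: $S$ controls the coefficients.* Fix $i\in a$. For each other $l\in a$, let $h_l$ point along $x_i-x_l$ and have length $\min\{k,|x_i-x_l|^{-1}\}/M$. The operator $Q\mapsto Q(\cdot+h_l)-e^{\mathrm i\omega h_l\cdot x_l}Q$ removes term $l$. It multiplies term $i$ by a number of modulus at least $c\min\{1,k|x_i-x_l|\}$. Applying all these operators and evaluating at zero gives $\alpha_i^2/W_i\le CS_a$. Thus
$$S\ge c\sum_i\alpha_i^2/W_i\ge cn^{-4M}|\alpha|^2.\tag{4}$$
In particular, negligible matrix entries contribute $o(S)$ to a quadratic form, uniformly in $\alpha$.

*Step 2: an annulus controls $S_a$.* We use the ray argument of Brudnyi & Ganzburg (1973). Let $\bar S_a$ be the average of $|Q_a|^2$ over $k/4\le|\xi|\le k/2$. The part of this annulus where $|Q_a|^2\le2\bar S_a$ has volume at least $ck^d$. In polar coordinates about a point attaining $S_a$, some segment of length $2k$ from that point meets this set in length at least $ck$. Theorem B.2 on this segment gives $S_a\le C\bar S_a$.

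Put $Z_w=(D_k(w\cdot(x_i-x_l)))_{i,l}$. By Lemma A.3, the entries of $\mathbb E_wZ_w$ between different clusters are negligible. The integral formula within each cluster then gives
$$\alpha^\top(\mathbb E_wZ_w)\alpha\ge ckS.\tag{5}$$

*Step 3: no direction dominates.* Fix $w$. Call two clusters adjacent if they contain points whose projections on $w$ are within $\rho$. Each cluster is adjacent to at most $CR_0$ clusters. Entries of $Z_w$ between nonadjacent clusters are negligible. The diagonal block of cluster $a$ contributes $\sum_m\chi(m/k)|Q_a(mw)|^2\le2kS_a$. Since $Z_w\succeq0$, Cauchy–Schwarz bounds each cross term by the mean of the two diagonal contributions. Hence $\alpha^\top Z_w\alpha\le CR_0kS$, and (5) gives $Z_w\preceq CR_0\,\mathbb E_wZ_w$.

Theorem B.1 now shows that, except with negligible probability,
$$G\succeq\frac1{2p}\sum_jZ_{w_j}\succeq\frac14\mathbb E_wZ_w.$$
Combine this with (4) and (5). □

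Split the sample indices into fixed halves $I_1,I_2$, each of size at least $n/3$. The next proof separates low and high frequencies, as in Krieg & Ullrich (2021).

**Lemma A.5.** With probability $1-Cn^{-2}$, every $f=\theta\cdot\phi$ that vanishes on one half of the sample satisfies $\|f\|^2\le C_0\tau|\theta|^2$, for a constant $C_0$.

*Proof.* Let $\phi_2$ consist of the modes of $\phi_A$ above $m_0$, and let $\phi_1$ consist of all other features. Write $f=f_1+f_2$ accordingly, and put $\Sigma_a=\int\phi_a\phi_a^\top dP$.

Define $Z'_w=(\sum_\lambda D_\lambda(w\cdot(x_i-x_l)))_{i,l}$, summing over $\lambda\in\{2k,k,k/2,\dots\}$ with $\lambda\ge2m_0$. The Gram matrix $G_2$ of $\phi_2$ satisfies $G_2\preceq p^{-1}\sum_jZ'_{w_j}$. Since $\lambda\rho\ge n^\delta$, row sums and Lemmas A.2–A.3 give $Z'_w\preceq CR_0kI$ and $\mathbb E_wZ'_w\preceq CkI$. By Theorem B.1, $\|G_2\|_{\rm op}\le Ck$ with probability $1-Cn^{-3}$. On this event,
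$$\frac1n\sum_if_2(x_i)^2\le C\tau|\theta|^2.\tag{6}$$

By Markov's inequality, with probability $1-Cn^{-2}$ over the initialization, this event has conditional failure probability at most $1/n$. We always have $\|G_2\|_{\rm op}/n\le k$. Averaging the empirical covariance over the sample therefore gives $\|\Sigma_2\|_{\rm op}\le C\tau$. So $\|f_2\|^2\le C\tau|\theta|^2$.

Finally, $|\phi_1|^2\le3m_0$ implies $\phi_1\phi_1^\top\preceq3n^{1-\delta}(\Sigma_1+\tau I)$. By Theorem B.1, except with negligible probability, both halves satisfy
$$\|f_1\|^2\le\frac2{|I_a|}\sum_{i\in I_a}f_1(x_i)^2+\tau|\theta|^2.$$
On the half where $f$ vanishes, $f_1=-f_2$, and (6) applies. □

### A.3 Bias and Variance

Let $\mathcal E$ be the event that Lemmas A.4 and A.5 hold. Let $\Pi y=\sum_iy_i\ell_i$ be the interpolant $\theta\cdot\phi$ of $y$ with least $|\theta|$, so that $|\theta|^2=y^\top G^{-1}y$. We apply $\Pi$ to functions through their sample values.

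Gradient descent with features $\phi$ and initial function $f_0$ converges to $f_0+\Pi(y-f_0)$. Given the inputs and the initialization, its mean squared error is
$$\|(\Pi-I)(f^*-f_0)\|^2+V,\qquad V=\sum_i\|\ell_i\|^2.\tag{7}$$

For an operator $\mathcal K$ with singular values $\nu_a$, put $\Psi(\mathcal K)=\sum_a\min\{\nu_a,\tau\}^2$. Let $\Sigma=\int\phi\phi^\top dP$.

**Lemma A.6.** Let a function $F$ and a vector $\theta$ depend only on the initialization. Then
$$\mathbb E1_{\mathcal E}\|(\Pi-I)F\|^2\le C\,\mathbb E\big[\|F-\theta\cdot\phi\|^2+\tau|\theta|^2\big],$$
$$\mathbb E1_{\mathcal E}V\le C\frac n{k^2}\mathbb E\Psi(\Sigma)+C\frac n{k^d}.$$

*Proof.* Write $F=\theta\cdot\phi+r$. The function $(I-\Pi)(\theta\cdot\phi)$ vanishes on the sample and has a coefficient vector of norm at most $|\theta|$. On $\mathcal E$ its squared norm is at most $C_0\tau|\theta|^2$.

Split $\Pi r$ into the interpolants of $(r(x_i)1_{i\in I_a})_i$ for $a=1,2$. Each vanishes on one half of the sample. Lemmas A.4 and A.5 give $\|\Pi r\|^2\le(C/n)\sum_iW_ir(x_i)^2$. The first claim now follows from (3).

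For the second claim, let $O_i$ project onto the orthogonal complement of $\{\phi(x_l):l\ne i\}$. On $\mathcal E$,
$$q_i:=|O_i\phi(x_i)|^2=\min_{\alpha_i=1}\alpha^\top G\alpha\ge\frac{ck}{W_i},\qquad\|\ell_i\|^2=\frac{\phi(x_i)^\top O_i\Sigma O_i\phi(x_i)}{q_i^2}.$$
One half of the sample omits $i$, so $\mathcal E$ implies the event $\mathcal E_i=\{\|O_i\Sigma O_i\|_{\rm op}\le C_0\tau\}$. Thus $\|\ell_i\|^2\le C_0\tau/q_i\le CW_i/n$. By (3), the indices with $W_i>1$ contribute at most $Cn/k^d$ in expectation.

If $W_i=1$, the denominator is at least $ck^2$. Neither $O_i$ nor $\mathcal E_i$ depends on $x_i$, and the numerator has mean $\operatorname{tr}[(O_i\Sigma O_i)^2]$ over $x_i$. On $\mathcal E_i$, eigenvalue interlacing bounds this trace by $C\Psi(\Sigma)$. Sum over $i$. □

### A.4 Approximation and Spectrum

**Lemma A.7.** Let $J$ be a set of at least $p/3$ nodes, let $1\le\Lambda\le\omega m_1/2$, and put $\kappa=\Lambda^{\max\{d-1-2s,0\}}$. For each $f\in H^s$ there is $\theta$, depending only on $f$ and the nodes in $J$, such that
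$$\mathbb E|\theta|^2\le C\kappa\|f\|_{H^s}^2,\qquad\mathbb E\|f-\theta\cdot\phi_{\{0,\dots,m_1\}}\|^2\le C(\Lambda^{-2s}+\kappa/p)\|f\|_{H^s}^2.$$

*Proof.* Assume $\|f\|_{H^s}=1$. Restricting $\hat f$ to $|\xi|\le\Lambda$ gives a function $f_\Lambda$ with $\|f-f_\Lambda\|^2\le C\Lambda^{-2s}$. In polar coordinates,
$$f_\Lambda(x)=\mathbb E_wg_w(w\cdot x),\qquad g_w(t)=c_d'\int_{-\Lambda}^\Lambda\hat f(rw)|r|^{d-1}e^{\mathrm irt}dr.$$
Each $g_w$ is real, and Plancherel gives
$$\mathbb E_w\|g_w\|_{L^2(\mathbb R)}^2=C\int_{|\xi|\le\Lambda}|\hat f(\xi)|^2|\xi|^{d-1}d\xi\le C\kappa.$$

Let $\eta$ be smooth, supported in $(-L,L)$, and equal to one on $[-1,1]$. Let $\tilde g_w$ be the degree-$m_1$ Fourier partial sum of $\eta g_w$. For $|m|>m_1$ we have $|m\omega|\ge2\Lambda$. The $m$th coefficient is a constant multiple of $(\hat\eta*\hat g_w)(m\omega)$, so it is at most $C_N|m|^{-N}\|g_w\|_{L^2}$. Since $w\cdot x$ has bounded density, replacing $g_w$ by $\tilde g_w$ changes $f_\Lambda$ by at most $C\Lambda^{-s}$ in norm.

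The function $|J|^{-1}\sum_{j\in J}\tilde g_{w_j}(w_j\cdot x)$ has the required form, with $|\theta|^2\le(C/p)\sum_{j\in J}\|g_{w_j}\|_{L^2}^2$. As an average of i.i.d. terms, it has variance at most $C\kappa/p$ in $L^2(P)$. □

Let $\mathcal K_A$ and $\mathcal K'$ be the integral operators on $L^2(P)$ with kernels (2) and $\phi'(x)\cdot\phi'(x')$. Their sum has the same nonzero eigenvalues as $\Sigma$. Weyl's singular value inequality gives
$$\Psi(\mathcal K_1+\mathcal K_2)\le4\Psi(\mathcal K_1)+4\Psi(\mathcal K_2).\tag{8}$$

**Lemma A.8.** Suppose $k\le n$.

(a) If $A=\{0,\dots,k\}$, then $(n/k^2)\,\mathbb E\Psi(\mathcal K_A)\le C(n/k^d)^{1/(d-1)}+Cn/(pk)$.

(b) If $A=[k/8,k]\cap\mathbb Z$, then $(n/k^2)\,\mathbb E\Psi(\mathcal K_A)\le Cn/k^d+Cn/(pk)$.

*Proof.* Let $\bar{\mathcal K}=\mathbb E\mathcal K_A$. The variable $w\cdot(x-x')$ has bounded density on $[-2,2]$. Independence of the nodes and Parseval give $\mathbb E\|\mathcal K_A-\bar{\mathcal K}\|_{\rm HS}^2\le Ck/p$. By (8), it remains to bound $\Psi(\bar{\mathcal K})$.

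In case (b), $\bar{\mathcal K}$ is dominated in the semidefinite order by the operator with kernel $\mathbb E_w(D_{2k}+D_k+D_{k/2})(w\cdot(x-x'))$. Lemma A.3 gives $\|\bar{\mathcal K}\|_{\rm HS}^2\le Ck^{2-d}$.

In case (a), let $g\in L^2(P)$ and let $h$ be $g$ times the density of $P$. The marginal of $h$ along $w$ is supported in $[-1,1]$. Applying Parseval and Plancherel to that marginal,
$$\langle g,\bar{\mathcal K}g\rangle\le\mathbb E_w\sum_{m\in\mathbb Z}|\hat h(m\omega w)|^2=\frac1\omega\mathbb E_w\int|\hat h(tw)|^2dt=C\iint\frac{h(x)h(x')}{|x-x'|}\,dx\,dx'.\tag{9}$$
The last step uses that $1/|u|$ has Fourier transform proportional to $|\xi|^{1-d}$.

Multiply $1/|u|$ by a smooth cutoff that equals one on $2\mathbb B$ and is supported in $(-4,4)^d$. The Fourier transform of the product is $O((1+|\xi|)^{1-d})$. Diagonalizing convolution on the torus $[-4,4]^d$ and using the min-max principle gives $\nu_a(\bar{\mathcal K})\le Ca^{-(d-1)/d}$. Since $d\ge3$, summation gives $\Psi(\bar{\mathcal K})\le C\tau^{2-d/(d-1)}$, which is the claim. □

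### A.5 Proofs of Theorems 4.2 and 4.3

**Lemma A.9.** Suppose only that $n\le2pk+1$. Every interpolating procedure has $\mathcal R(\hat f)\ge cn/(pk)$.

*Proof.* This is the argument of Muthukumar et al. (2020). Take $f^*=0$. Let $\Gamma$ be the sample Gram matrix of an $L^2(P)$-orthonormal basis of the network space. Every interpolant has squared norm at least $e^\top\Gamma^{-1}e$. We have $\operatorname{tr}\Gamma^{-1}\ge n^2/\operatorname{tr}\Gamma$ and $\mathbb E\operatorname{tr}\Gamma=n(2pk+1)$. Apply Markov's inequality and Lemma B.3. □

In the upper bounds below, $\Pr(\mathcal E^c)\le Cn^{-2}$ is smaller than the claimed risk.

*Proof of Theorem 4.2.* The four lower bounds follow from Theorem B.4(a), Theorem B.4(b), Theorem 4.1(b) and Lemma A.9.

Two-band training has $A=[k/8,k]\cap\mathbb Z$ and $\phi'=\sqrt\mu\,\phi_{\{0,\dots,m_1\}}$. Here
$$|\phi'|^2\le C\mu\Lambda\le Ck\,n^{-\min\{2s,d-1\}/(2s+d)},$$
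so Appendix A.2 applies for small $\delta$. Since $\tau\kappa/\mu=\Lambda^{-2s}$, Lemmas A.6 and A.7 bound the bias by
$$C(\Lambda^{-2s}+\kappa/p)\le C(\Lambda^{-2s}+1/p),$$
where we used $\Lambda^{d-1}\le p$. Also $1/p\le n/(pk)$.

Each coordinate of $\phi'$ is $\sqrt{\mu/p}$ times a sinusoid of frequency at most $4\Lambda$. Multiply the sinusoid by a smooth cutoff, expand it on $[-4,4]^d$, and keep the frequencies of modulus at most $8\Lambda$. The error on $\mathbb B$ is $O(\Lambda^{-N})$ for every $N$. The approximants lie in a common space of dimension at most $C\Lambda^d$. So the eigenvalues of $\mathcal K'$ beyond the first $C\Lambda^d$ sum to at most $C_N\mu\Lambda^{1-2N}$, which is at most $C\tau$ for large $N$. Therefore $\Psi(\mathcal K')\le C\tau^2\Lambda^d$.

By (8) and Lemmas A.6 and A.8(b), the variance is at most $C(\Lambda^d/n+n/k^d+n/(pk))$. Finally,
$$\Lambda^d/n\le\Lambda^{-2s}\le n^{-2s/(2s+d)}+p^{-2s/(d-1)}.\qquad\square$$

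*Proof of Theorem 4.3.* Now $A=\{0,\dots,k\}$ and $\phi'$ is absent. Put $\Lambda=(n/k)^{1/(d-1)}$. The first two terms of the claimed rate are $\Lambda^{-2s}$ and $\Lambda^d/n=\Lambda/k$.

*Upper bound.* We may assume $k\le n$. Lemmas A.6 and A.8(a) bound the variance. Since $p\ge\Lambda^{d-1}=1/\tau$, Lemmas A.6 and A.7 with $m_1=k$ give
$$\mathbb E1_{\mathcal E}\|(\Pi-I)f\|^2\le C\Lambda^{-2s}\|f\|_{H^s}^2\tag{10}$$
for every fixed $f$.

It remains to treat $f_0$. Split the nodes into two halves. Let $f^{(1)}$ and $f^{(2)}$ be their contributions with the exact $\tanh$ activation, multiplied by a fixed smooth cutoff equal to one on $\mathbb B$. The Fourier coefficients of $\tanh$ are $O(1/m)$ and the signs $v_j$ are independent, so
$$\mathbb E\|f^{(a)}\|_{H^s}^2\le C,\qquad\mathbb E\|f_0-f^{(1)}-f^{(2)}\|^2\le C/k.$$
Approximate each $f^{(a)}$ by Lemma A.7 using the other half of the nodes, which is independent of it. Lemma A.6 then bounds the bias due to $f_0$ by $C(\Lambda^{-2s}+1/k)$, and $1/k\le\Lambda/k$.

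*Lower bound.* Lemma A.9 supplies the term $n/(pk)$. Apply (7) and Lemma B.3 to the targets $\pm f$. The parallelogram law removes $f_0$ and gives
$$\mathcal R(\hat f)\ge c\,\mathbb E\min\{1,\|(\Pi-I)f\|^2+V\}\qquad\text{whenever }\|f\|_{H^s}\le1.\tag{11}$$
For $\lambda\ge1$, a *bump of scale $\lambda$* is a translate and dilate of a fixed smooth function, supported in a ball of radius $1/\lambda$ inside $\mathbb B$ and normalized in $L^2(P)$. Its $H^s$ norm is at most $C\lambda^s$.

For the bias term, take one bump $\psi$ of scale $\lambda$. Write $\Pi\psi=\theta\cdot\phi$ and $z=\int\psi\phi\,dP$. Lemma A.4 and (3) give $\mathbb E1_{\mathcal E}|\theta|^2\le C\Lambda^{d-1}$, and (9) gives $\mathbb E|z|^2\le C\lambda^{1-d}$. Choose $\lambda=C_1\max\{1,\Lambda\}$ with $C_1$ large. Then, with probability at least $1/2$,
$$\langle\Pi\psi,\psi\rangle=\theta\cdot z\le\tfrac12,$$
and so $\|(\Pi-I)\psi\|\ge\frac12$. Taking $f=c\lambda^{-s}\psi$ in (11) gives $\mathcal R(\hat f)\ge c\min\{1,\Lambda^{-2s}\}$.

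For the variance term, let $\lambda=c_1\Lambda$ with $c_1$ small. If $\lambda<1$, the preceding lower bound is already a constant. Otherwise take $N\ge c\lambda^d$ disjointly supported bumps $\psi_a$ of scale $\lambda$. By (10) and Markov's inequality, with probability at least $1/2$,
$$\sum_a\|(\Pi-I)\psi_a\|^2\le N/4,\qquad\sum_{i,a}\psi_a(x_i)^2\le10nN.$$
The bumps are orthonormal, so on this event
$$\frac N2\le\sum_a\langle\Pi\psi_a,\psi_a\rangle=\sum_i\Big\langle\ell_i,\sum_a\psi_a(x_i)\psi_a\Big\rangle\le\sqrt{10nNV}.$$
Thus $V\ge N/(40n)\ge c\Lambda^d/n$, and (11) completes the proof. □

### A.6 Training All Weights

*Proof of Theorem 4.4.* We first check that the initial activation and its derivative are bounded on $|t|\le L-T$, uniformly in $k$. The function $\tanh t-t\tanh(L)/L$ has Fourier coefficients $O(m^{-3})$. The partial sums of $t$ vanish at zero and have derivative $2\sum_{m=1}^k(-1)^{m+1}\cos m\omega t$. This is at most $1+1/\cos(\omega t/2)$ in modulus, which is bounded because $T>0$.

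Hence the initial gradient $\phi'(x)$ with respect to $(v_j,w_j,b_j)_j$ satisfies $|\phi'|\le C$. It follows that $\Psi(\mathcal K')\le\tau\operatorname{tr}\mathcal K'\le C\tau$, which adds only $C/k$ to the variance bound. The bias bound is unchanged. So the limit of the linearized flow satisfies the upper bound of Theorem 4.3.

We compare the two flows by the usual lazy training argument (Chizat et al., 2019). Let $r_t$ be the residual vector and $G_t$ the tangent Gram matrix, so that $\dot r_t=-G_tr_t$. By Lemma A.4, (3) and Markov's inequality, with probability $1-Cn^{-2}$ we have $G_0\succeq2n^{-3}I$ and $|r_0|\le n^2$.

Suppose the parameters of each node have moved by at most $n^{10}/\sqrt p$. Then no input is clipped. The gradient and Hessian of $f(x)$ in the parameters of one node have norm at most $Cn^3/\sqrt p$. The full gradient, initially of norm at most $C\sqrt n$, has therefore changed by at most $Cn^{13}/\sqrt p$. So each value of the tangent kernel has changed by at most $Cn^{14}/\sqrt p$, and
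$$\|G_t-G_0\|_{\rm op}\le Cn^{15}/\sqrt p\le n^{-3}.$$
Consequently $|r_t|\le n^2e^{-t/n^3}$ and $\int|r_t|\,dt\le n^5$. Each node then moves by at most $Cn^{8.5}/\sqrt p$. By continuity the supposition holds for all time, and the flow converges to an interpolant.

For the linearized residual $\bar r_t$, Duhamel's formula gives
$$\int_0^\infty|r_t-\bar r_t|\,dt\le n^3\cdot\frac{Cn^{15}}{\sqrt p}\cdot n^5.$$
At any $x\in\mathbb B$, the vector of initial kernel values against the sample has norm at most $Cn^{3/2}$, and it changes by at most $Cn^{15}/\sqrt p$. Integrating the evolution of $f(x)$ shows that the two limits differ uniformly by at most $Cn^{25}/\sqrt p\le C/n$. This does not affect the rate. □

## B Auxiliary Results

**Theorem B.1.** Let $Y_1,\dots,Y_N$ be i.i.d. positive semidefinite $D\times D$ matrices. Suppose $B\succ0$, $\mathbb EY_1\preceq B$ and $Y_1\preceq RB$ almost surely. With probability at least $1-2De^{-N/(10R)}$,
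$$-\tfrac12B\preceq\frac1N\sum_jY_j-\mathbb EY_1\preceq\tfrac12B.$$

*Proof.* Apply the matrix Bernstein inequality (Tropp, 2015) to $B^{-1/2}(Y_j-\mathbb EY_j)B^{-1/2}$. Each term has norm at most $R$ and variance at most $R$. □

**Theorem B.2** (Turán–Nazarov; Nazarov, 1993). Let $Q(t)=\sum_{l=1}^Mc_le^{\mathrm i\lambda_lt}$ with real $\lambda_l$. If $E$ is a subset of positive measure of an interval $I$, then $\sup_I|Q|\le(C|I|/|E|)^{M-1}\sup_E|Q|$, where $C$ is absolute.

**Lemma B.3.** If $Z$ is the squared norm of a Gaussian vector, not necessarily centered, then $\Pr(Z\ge\mathbb EZ/2)\ge1/12$.

*Proof.* Each coordinate $X$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. Minkowski's inequality gives $\mathbb EZ^2\le3(\mathbb EZ)^2$. Apply the Paley–Zygmund inequality. □

**Theorem B.4.** Let $s>0$.

(a) (Stone, 1982) For every estimator, there is $f^*$ with $\|f^*\|_{H^s}\le1$ such that $\|\hat f-f^*\|^2\ge cn^{-2s/(2s+d)}$ with probability at least $c$.

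(b) (Maiorov, 1999) For every $p$, there is $f$ with $\|f\|_{H^s}\le1$ whose $L^2(\mathbb B)$ distance from all sums of $p$ ridge functions is at least $cp^{-s/(d-1)}$.
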